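# Half the Honest Bandwidth: The Capacity of Statistically Metadata-Private Messaging with Fixed-Length Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as Stadium hide who talks to whom while spreading their load over many servers. Their throughput grows with the number of servers, but the best possible rate of growth has not been determined.

This paper determines it when privacy is statistical, setup and computation are free, and traffic volumes do not depend on message contents. Each of $n$ users sends one fixed-length message, receives one, and has bounded traffic. Each of $m$ servers has bandwidth $B$ in each direction, and any $t$ of them may collude, where $t$ is at least a constant fraction of $m$. We prove that, as $n\to\infty$, no protocol delivers more than $(1+o(1))\,\frac{m-t+1}{2}B$ message bits per round. The servers may compute arbitrary functions and interact for arbitrarily many steps, and the bound holds even under weak forms of differential privacy. For fixed $m$ and a suitable message length, a known code attains the bound with perfect privacy when $m-t$ is odd, and nearly attains it otherwise. For linear protocols whose users apply public coefficients, we prove the same bound at every message length.

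## 1 Introduction

A messaging service that hides metadata must move more bits than it delivers. Vuvuzela [25] sends all traffic through every server, so adding servers adds no throughput. Tyagi, Gilad, Zaharia, and Zeldovich removed this bottleneck with Stadium [24], which routes each message through a few short chains of servers and uses differential privacy to bound what leaks. They identified bandwidth as the main cost of running a server, and asked for throughput linear in the number of servers.

Their design leaves the slope of that line open. A message in Stadium's evaluated configuration makes 32 server visits, and lowering the probability of a fully corrupt chain requires longer chains. Other designs could split messages, combine them algebraically, or run a multi-party computation. They could also try to buy bandwidth with privacy. The lower bounds for onion routing [2] do not limit such designs, and the converse theorems for private information retrieval (PIR) [11, 13, 22] concern servers that never talk to one another.

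We show that the optimal slope, when a fraction $f$ of the servers may collude, is $(1-f)/2$. A private network can deliver about half the combined bandwidth of its honest servers, and no more. This statement concerns statistical privacy and fixed-length messages, as the number of users grows and each user's traffic stays bounded. It charges only for traffic during delivery.

The matching protocol is a direct use of the coded PIR scheme of Freij-Hollanti, Gnilke, Hollanti, and Karpuk [9]. Our contribution is the proof that no protocol does better. The difficulty is interaction: what one server receives may depend arbitrarily on all messages and on every other server's secrets.

This paper makes three contributions:

- A throughput bound of $(1+o(1))(m-t+1)B/2$ for arbitrary interactive protocols with fixed-length messages, bounded user traffic, and $t=\Omega(m)$ (Theorem 2). For fixed $m$ and odd $m-t$, this is the exact capacity (Corollary 4).
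- A proof that the bound survives the leakage of $o(n\log n)$ bits of metadata. Differential privacy with $\epsilon=o(\log n)$ and $\delta=o(1)$ therefore cannot beat it (Lemma 1).
- The same bound for linear protocols with public user coefficients, at any message length and also for two-way conversations. Under perfect privacy it has an explicit finite-$n$ form (Theorem 8).

## 2 Goals

This section defines the protocols we consider and states the main result. Logarithms are base two unless written $\ln$.

### 2.1 Threat Model

There are $n$ users and $m$ servers. User $i$ has an $\ell$-bit message $X_i$ for user $\pi(i)$, where the *pattern* $\pi$ is a permutation. This is the simple input-output setting of [1]. We take $\pi$ and $X=(X_1,\dots,X_n)$ to be uniform and independent. We write $\pi X$ for the vector with $X_i$ in position $\pi(i)$.

**Setup.** A trusted dealer, who knows $\pi$ but not $X$, samples a *schedule* and a *strategy* for every party. The schedule is a finite list of steps, each naming one party that sends a bit and one that receives it. A strategy is an arbitrary function that determines each bit the party sends from the bits it has received so far. A user's strategy also reads that user's message and produces an output.

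All keys, pads, routing tables, and noise are built into the strategies. We write $\omega$ for the pattern, schedule, and strategies together, and assume it takes finitely many values. Setup is free, which only strengthens a bound on throughput.

**Delivery.** The parties then execute the schedule. A family of protocols is *correct* if the outputs differ from $\pi X$ in $o(n)$ positions in expectation. It has *bandwidth* $B$ if each server receives at most $B$ bits and sends at most $B$ bits in expectation.

**Adversary.** A coalition $C$ of at most $t$ servers, where $1\le t<m$, has the *view* $V_C$ consisting of the schedule and its members' strategies. A real adversary also reads traffic, controls users, and misbehaves. Our bounds apply all the more to protocols that resist it.

### 2.2 Privacy

**Definition 1.** *A protocol is* perfectly private *if $I(\pi;V_C)=0$ whenever $|C|\le t$. A family of protocols is* weakly private *if $\max_{|C|\le t}I(\pi;V_C)=o(n\log n)$.*

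The pattern has about $n\log n$ bits of entropy, so weak privacy asks only that a vanishing fraction of it leak. It follows from differential privacy [7]. Call two patterns *adjacent* if they differ by exchanging the recipients of two users. A view is $(\epsilon,\delta)$-differentially private if $\Pr[V_C\in S\mid\pi]\le e^\epsilon\Pr[V_C\in S\mid\pi']+\delta$ for all adjacent $\pi,\pi'$ and all $S$.

**Lemma 1.** *If $V_C$ is $(\epsilon,\delta)$-differentially private, then $I(\pi;V_C)\le n(1+\epsilon\log e+2\delta\log n)$.*

*Proof.* See Appendix A. □

The definition allows strategies that use ciphers. It requires that a coalition's own keys and tables say little about $\pi$, as in a mixnet with enough honest hops. It excludes systems such as Pung [3], where a server holds encrypted queries that determine the pattern and are hidden only computationally.

### 2.3 Scalability

The *throughput* of a protocol is $n\ell$, the number of message bits in a round.

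**Theorem 2.** *Fix $\ell$, $c$, and $f>0$. Consider a correct, weakly private family of protocols with $\ell$-bit messages in which each user sends and receives at most $c$ bits. Let $t\ge fm$, where $m$, $t$, and $B$ may depend on $n$. Then, as $n\to\infty$,*
$$n\ell\le(1+o(1))\,\frac{m-t+1}{2}\,B .$$

## 3 Overview

The following sketch is only intuition for the proofs.

**Two sources of uncertainty.** Give away the secrets of $t-1$ servers. Each remaining server must still, on its own, know almost nothing about $\pi$. Even to an observer who knows $\pi$, the traffic of server $j$ is uncertain for two reasons: the messages are unknown, and so are the remaining secrets. Split its entropy accordingly as $d_j=z_j+u_j$. Likewise, the entire execution has entropy $d$, of which $z=n\ell$ is due to the messages.

**Replaying a round.** Run the protocol many times with the same secrets and fresh messages. Since server $j$'s secrets say little about $\pi$, its output can then be described in about $u_j$ bits per run without knowing $\pi$. Together with a counting argument about permutations, this yields $d\le\sum_j u_j$.

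**Where the half comes from.** Suppose the messages account for the same fraction $\theta$ of the entropy everywhere. Then $z=\theta d\le\theta(1-\theta)\sum_jd_j$. Since $\theta(1-\theta)\le\frac14$ and $d_j\le2B$, each remaining server contributes at most $B/2$.

**Hints.** An actual protocol has no such common fraction. We therefore give the observer a sequence of hints, each chosen to maximize $z-\theta d$ for a slightly larger $\theta$. Copying a hint through one server's traffic turns this global optimality into an inequality about that server.

**Outline.** Section 4 gives the optimal protocol. Sections 5 and 6 prove Theorem 2. Section 7 treats long messages, and Section 8 compares the bounds with mix chains.

## 4 Coded Mailboxes

In the optimal protocol, each sender spreads a Reed–Solomon encoding of its message across the servers. Each recipient then fetches one message with the star-product PIR scheme of [9]. The servers never communicate with each other.

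**Theorem 3 (after [9]).** *Let $k,k'\ge1$ satisfy $k+k'=m-t+1$. For a message length $\ell$ depending only on $k,k',m$, and for every $n$, there is an error-free, perfectly private protocol in which each server receives $n\ell/k$ bits and sends $n\ell/k'$ bits. Each user's traffic is independent of $n$.*

*Proof.* See Appendix B. □

For fixed $m$ and $t$, define the *capacity* $\mathrm{Cap}(m,t)$ as the supremum of $\limsup_n n\ell/B$ over all $\ell$, all $c$, and all families as in Theorem 2.

**Corollary 4.** *If $m-t$ is odd, then $\mathrm{Cap}(m,t)=\frac{m-t+1}{2}$. If $m-t$ is even, then*
$$\frac{m-t+1}{2}-\frac{1}{2(m-t+1)}\le\mathrm{Cap}(m,t)\le\frac{m-t+1}{2}.$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, send half of each message with parameters $(k,k')$ and half with $(k',k)$. Then $n\ell/B=2kk'/(k+k')$. Choose $k$ and $k'$ to differ by at most one. □

## 5 Observable Variables

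This section sets up the quantities used in the converse. Partition the servers into a set $C_0$ and a fixed number of *groups* $C_1,\dots,C_g$. We treat each group as a single party and ignore its internal traffic. Let $M_j$ be the strategies of group $j$. Let $\alpha_j$ and $\beta_j$ be the expected numbers of bits that it receives and sends. We assume that $\ell$ and $c$ are fixed, that the protocols are correct, and that
$$I(\pi;V_{C_0\cup C_j})=o(n\log n),\qquad \alpha_j,\beta_j=O(n)\qquad(1\le j\le g).\tag{1}$$
The traffic of $C_0$ is unrestricted.

### 5.1 Transcripts

Let $P$ consist of the schedule, the strategies of $C_0$, and the strategies of all users. Given the schedule, the number of possible strategies for a user is bounded in terms of $\ell$ and $c$. The users' strategies therefore add only $O(n)$ bits, and
$$\Lambda:=\max_j I(\pi;P,M_j)=o(n\log n).$$

Let $T_j$ be the sequence of bits entering and leaving group $j$, and let $T=(X,T_1,\dots,T_g)$. The model gives three facts:

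- **(F1)** The pair $(\omega,X)$ determines $T$, and $H(T\mid P)=O(n)$.
- **(F2)** Each bit sent by a user or by $C_0$, and each user's output, is determined by $P$, $X$, and the bits that the groups sent earlier.
- **(F3)** Each bit sent by group $j$ is determined by $P$, $M_j$, and the bits that this group received earlier.

### 5.2 Hints

Fix a nonprincipal ultrafilter on the values of $n$, and let $\lim$ denote the limit along it. This ensures that every bounded sequence has a limit. Write $\hat H=\lim H/n$, $\hat\alpha_j=\lim\alpha_j/n$, and $\hat\beta_j=\lim\beta_j/n$.

A *hint* $U$ consists of one finite-valued random variable for each $n$, jointly distributed with $(\omega,X)$, such that $H(U\mid P)=o(n\log n)$. A hint $U'$ *extends* $U$ if $U$ is a function of $U'$ for each $n$. Define
$$z(U)=\hat H(T\mid\omega,U),\qquad d(U)=\hat H(T\mid\pi,P,U),$$
$$z_j(U)=\hat H(T_j\mid\omega,U),\qquad d_j(U)=\hat H(T_j\mid\pi,P,U),\qquad u_j(U)=d_j(U)-z_j(U).$$
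By (F1), these are bounded uniformly over hints. Since $\omega$ determines $(\pi,P)$, we have $z\le d$ and $u_j\ge0$. By (F3), $z_j\le\hat\alpha_j$. The empty hint has $z=\ell$.

## 6 Bandwidth Analysis

We use two ways of extending a hint. The first is the only step of the proof that uses privacy or correctness.

**Lemma 5 (Replay).** *Every hint $U$ has an extension $U^+$ with*
$$z(U^+)=z(U),\qquad d(U^+)\le\sum_{j=1}^g\min\{\hat\beta_j,\ u_j(U)\}.$$

*Proof.* See Appendix C. □

The second applies the copy construction of Zhang and Yeung [26].

**Lemma 6 (Copy).** *If $U'$ extends $U$, then for each $j$ there is an extension $\tilde U$ of $U$ with*
$$z(U)-z(\tilde U)=z_j(U)-z_j(U'),\qquad d(U)-d(\tilde U)\ge d_j(U)-d_j(U').$$

*Proof.* Given $(\omega,X,U)$, draw $\tilde U$ from the conditional law of $U'$ given $(\omega,T_j,U)$. Then $(\omega,T_j,U,\tilde U)$ and $(\omega,T_j,U,U')$ have the same law. So $\tilde U$ is a hint that extends $U$ and has the same $z_j$ and $d_j$ as $U'$.

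By construction, $\tilde U$ is independent of $T$ given $(\omega,T_j,U)$. Hence $I(T;\tilde U\mid\omega,U)=I(T_j;\tilde U\mid\omega,U)$, which is the first claim. The second claim follows from $I(T;\tilde U\mid\pi,P,U)\ge I(T_j;\tilde U\mid\pi,P,U)$. □

Let $\rho(\alpha,\beta)=\alpha\beta/(\alpha+\beta)$, with $\rho(0,0)=0$. The two lemmas give a bound that also covers unequal and asymmetric links.

**Theorem 7.** *For fixed $\ell$, $c$, and $g$, every correct family of protocols satisfying (1) has*
$$n\ell\le\sum_{j=1}^g\rho(\alpha_j,\beta_j)+o(n).$$

*Proof.* See Appendix D. □

Take $|C_0|=t-1$ and make every other server its own group. The protocol of Theorem 3 then has $\sum_j\rho(\alpha_j,\beta_j)=n\ell$ for every choice of $k,k'$. So Theorem 7 is tight at each of these tradeoffs between incoming and outgoing traffic.

*Proof of Theorem 2.* Suppose that, for some $\gamma>0$, we have $n\ell\ge(1+\gamma)(m-t+1)B/2$ for infinitely many $n$. Restrict attention to these $n$. Fix $g$ with $1/(g-1)<\min\{f,\gamma\}$, and let $s=\lceil(m-t)/(g-1)\rceil$. Then $s\le t$.

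Put $t-s$ servers in $C_0$. Split the other $m-t+s\le gs$ servers into $g$ groups of size at most $s$. Each $C_0\cup C_j$ has at most $t$ members, and the groups carry $O(n\ell)$ traffic, so (1) holds. Since $\rho(\alpha,\beta)\le(\alpha+\beta)/4$,
$$\sum_j\rho(\alpha_j,\beta_j)\le\frac{m-t+s}{2}B\le\Big(1+\frac1{g-1}\Big)\frac{m-t+1}{2}B\le\frac{1+1/(g-1)}{1+\gamma}\,n\ell .$$
This contradicts Theorem 7. □

## 7 Long Messages Extension

The proof of Theorem 2 needs $\log n$ to be much larger than $\ell$, so it gives no numerical guarantee at practical sizes. Some restriction on $\ell$ is unavoidable against an adversary that does not read traffic. If $m$ is fixed and $\ell\gg\log n$, the servers can reconstruct $\pi$ from secret shares during delivery at negligible cost, and then forward messages directly. We now remove the restriction for a broad class of protocols.

**Linear protocols.** A protocol is *linear* if it satisfies the following conditions:

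- Messages are vectors over a finite field $\mathbb F$, each step carries one symbol, and delivery is error-free. We measure $\ell$ and $B$ in symbols.
- Every symbol sent and every output is an affine function of the party's message, if it has one, and of the symbols it has received.
- The users' linear coefficients are public, and count as part of the schedule.

The servers' coefficients and all additive constants may be secret, and the amount of interaction is unrestricted. The class includes Theorem 3 and mixnets that use stream ciphers on pre-established routes.

**Two-way conversations.** In Stadium, users exchange messages in pairs. We model this by taking $n$ even and $\pi$ a uniform perfect matching. Two matchings are adjacent if two pairs exchange partners, and Lemma 1 continues to hold.

**Theorem 8.** *Let $\pi$ be a uniform permutation or a uniform perfect matching, and let $\ell$ be arbitrary.*

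*(a) Every perfectly private linear protocol satisfies $(n-2-\ln n)\,\ell\le\frac{m-t+1}{2}B$.*

*(b) Every weakly private family of linear protocols with $t\ge fm$, for a fixed $f>0$, satisfies $n\ell\le(1+o(1))\frac{m-t+1}{2}B$.*

*Proof.* See Appendix E. □

## 8 Evaluation

Consider 100 servers, each with a 100 Mbps link in each direction. Theorem 3 achieves the following delivery rates. By Theorem 8(a), with a million users no perfectly private linear protocol exceeds them by more than 0.002%.

| Colluding servers $t$ | 25 | 49 | 75 | 99 |
|---|---|---|---|---|
| Throughput (Gbps) | 3.8 | 2.6 | 1.3 | 0.1 |

Stadium, configured for 25% corrupt servers, sends each message through two chains of eight servers and back again. On the same links it can deliver at most about 0.31 Gbps, before counting noise and proofs. Coding is about twelve times more efficient in bandwidth, and it has no failure probability that must be reduced by adding hops.

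This comparison concerns bandwidth only. Coded mailboxes use $\Theta(n)$ setup data and $\Theta(n)$ computation per user, which is far more than a mixnet uses.

## 9 Related Work

**Scalable private messaging.** Stadium [24], Karaoke [17], Atom [15], and XRD [16] all distribute mixing over many servers. Ingo, Druschel, and Garg [14] give a recent analysis of how well parallel mixnets mix. These works study particular designs, whereas we bound every protocol in the model of Section 2.

**Lower bounds for anonymity.** The anonymity trilemma [6] relates latency to cover traffic. Ando, Lysyanskaya, and Upfal [2] bound the number of onions needed against an active adversary. Both use models in which packets are relayed, and neither gives a capacity for servers that may code across messages. Sun [21] determines the capacity of a different task, in which one of several transmitters hides its identity from a single receiver.

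**Private information retrieval.** Fetching mail by PIR goes back at least to the Pynchon Gate [20], and the code in Theorem 3 is due to [9]. Sun and Jafar [22] find the download capacity of replicated PIR with collusion. Converses for coded storage with collusion appear in [13, 23], under linearity and rank conditions for general parameters. Guo, Zhou, and Tian [11] bound the tradeoff between storage and download. These are the closest converses to ours. In all of them the storage is fixed before the query, and the servers do not communicate. Their models therefore exclude even a two-hop mixnet.

**Multi-party computation.** Packed secret sharing [8] reduces communication even with a dishonest majority [10]. Communication lower bounds are known for perfectly secure computation with an honest majority [5]. Our bound concerns one task, but allows free preprocessing and substantial leakage, and has a tight constant.

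**Techniques.** Besides the copy construction [26], we use the method of types [4] and the causal decomposition behind directed information [18]. The subspaces in Appendix E form a filtration in the style of Harder and Narasimhan [12], and our sequence of hints is an entropic analogue of it. The conditioning step in Appendix E adapts the idea of correlation rounding [19].

## 10 Conclusion

For fixed-length messages, bounded user traffic, and statistical privacy, distributed messaging can deliver half the bandwidth of its honest servers, up to the bandwidth of half a server. Neither interaction nor differential privacy raises this limit as the number of users grows. Our results leave open the nonlinear capacity for long messages and for two-way conversations, and the small gap for even $m-t$. They also leave open how much of the capacity can be reached with near-linear total computation.

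## A Differential Privacy Implies Weak Privacy

This appendix proves Lemma 1.

*Proof.* Reveal $\pi$ one entry at a time. For a matching, reveal the partner of the first user whose partner is still unknown. Condition on the entries revealed so far. The next entry $y$ is uniform over at most $n$ values. Let $\mu_y$ be the law of $V_C$ given $y$, and let $\mu$ be the average of these laws.

Exchanging $y$ and $y'$ gives a bijection between their completions that pairs adjacent patterns. So $\mu_y(S)\le e^\epsilon\mu(S)+\delta$ for every $S$. For $S=\{v:\mu_y(v)>2e^\epsilon\mu(v)\}$, this gives $\mu_y(S)\le\mu_y(S)/2+\delta$, so $\mu_y(S)\le2\delta$.

Also $\mu_y\le n\mu$ everywhere. Hence the relative entropy of $\mu_y$ with respect to $\mu$ is at most $\log(2e^\epsilon)+2\delta\log n$. Sum over at most $n$ entries by the chain rule. □

## B Coded Mailboxes

This appendix proves Theorem 3.

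*Proof.* Let $s=\max\{k,k'\}$. Take a field of characteristic two containing distinct points $a_1,\dots,a_m$ and $e_1,\dots,e_s$. Indices of $e$ are read modulo $s$. Message $X_i$ consists of $k'$ polynomials $p_{i,1},\dots,p_{i,k'}$ of degree less than $k$, so it has $kk'$ symbols. User $i$ sends the $k'$ values $p_{i,b}(a_j)$ to server $j$.

Consider the recipient of user $i^*$. For each $r\le k$, $i\le n$, and $b\le k'$, the dealer independently picks a uniform polynomial $q_{r,i,b}$ of degree less than $k'+t$, subject to
$$q_{r,i,b}(e_{r+b'})=\mathbf 1[\,i=i^*\text{ and }b=b'\,]\qquad(1\le b'\le k').$$
Server $j$ is given the values $q_{r,i,b}(a_j)$. It sends the recipient the $k$ symbols $A_r(a_j)$, where $A_r=\sum_{i,b}q_{r,i,b}\,p_{i,b}$.

The degree of $A_r$ is at most $k+k'+t-2=m-1$, so the recipient can interpolate it. It obtains $A_r(e_{r+b})=p_{i^*,b}(e_{r+b})$. As $r$ varies, these are $k$ distinct evaluations of $p_{i^*,b}$, and they determine that polynomial.

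Each server receives $nk'$ symbols and sends $nk$, as claimed. The schedule is fixed. The values of each $q_{r,i,b}$ at any $t$ of the points $a_j$ are uniform whatever $i^*$ is, and the choices for different recipients are independent. So the protocol is perfectly private. □

## C Replaying a Round

This appendix proves Lemma 5.

*Proof.* Choose integers $L=o(\log n)$ such that $\Lambda+H(U\mid P)+n=o(Ln)$. This is possible because the left side is $o(n\log n)$.

Let $X^1=X$, and let $X^1,\dots,X^L$ be conditionally independent and identically distributed given $(\omega,U)$. Run the protocol on each of them with the same $\omega$, obtaining $T^1,\dots,T^L$. Bold letters denote the tuples over all $L$ runs, and $\mathbf Z=(\pi X^1,\dots,\pi X^L)$.

Set $U^+=(U,T^2,\dots,T^L)$. It is a hint, since $H(U^+\mid P)\le H(U\mid P)+O(Ln)$. Conditional independence gives $z(U^+)=z(U)$. By the chain rule and the symmetry between runs,
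$$L\cdot H(T\mid\pi,P,U^+)\le H(\mathbf T\mid\pi,P,U)\le H(\mathbf T\mid\pi,P).\tag{2}$$
We bound the right side in three steps.

**Step 1: Counting permutations.** View $\mathbf X$ as a string of $n$ letters from an alphabet of size $2^{\ell L}=n^{o(1)}$. Let $n_a$ be the number of occurrences of letter $a$, and let $\sigma=\prod_a n_a!$. The counts can be described in $n^{o(1)}$ bits, and exactly $n!/\sigma$ strings have these counts. Thus
$$H(\mathbf X\mid P)\le\log n!-\mathbb E\log\sigma+n^{o(1)}.$$
Exactly $\sigma$ permutations carry $\mathbf X$ to $\mathbf Z$. Therefore
$$H(\pi,\mathbf X\mid P)\le H(\mathbf X\mid P)+H(\mathbf Z\mid\mathbf X,P)+\mathbb E\log\sigma\le\log n!+H(\mathbf Z\mid\mathbf X,P)+n^{o(1)}.$$
The left side is at least $\log n!-\Lambda+H(\mathbf X\mid\pi,P)$. Hence $H(\mathbf X\mid\pi,P)\le H(\mathbf Z\mid\mathbf X,P)+o(Ln)$.

Correctness, (F2), and Fano's inequality applied to each user give $H(\pi X\mid T,P)=o(n)$. Each $(\omega,X^r)$ has the same law as $(\omega,X)$, so $H(\mathbf Z\mid\mathbf T,P)=o(Ln)$. Since $(\pi,\mathbf X)$ determines $\mathbf Z$, we obtain
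$$\begin{aligned}
H(\mathbf T\mid\pi,P)&=H(\mathbf X\mid\pi,P)+H(\mathbf T\mid\mathbf X,\pi,P)\\
&\le H(\mathbf Z\mid\mathbf X,P)+H(\mathbf T\mid\mathbf X,\mathbf Z,P)+o(Ln)\\
&\le H(\mathbf T\mid\mathbf X,P)+o(Ln).
\end{aligned}\tag{3}$$

**Step 2: Charging bits to their senders.** Order the runs one after another. For each value of $P$, sum over the bits sent by group $j$ the entropy of that bit given the earlier bits of $\mathbf T_j$. Let $Q_j$ be the average of this sum over $P$.

Expand $H(\mathbf T\mid\mathbf X,P)$ bit by bit in time order. By (F2), only bits sent by the groups contribute. Dropping conditioning gives
$$H(\mathbf T\mid\mathbf X,P)\le\sum_jQ_j.\tag{4}$$

**Step 3: Bounding each charge.** Counting bits gives $Q_j\le L\beta_j$. By (F3), each term of $Q_j$ equals the conditional mutual information between that bit and $M_j$. These are some of the nonnegative terms in the chain rule for $I(\mathbf T_j;M_j\mid P)$. Therefore
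$$\begin{aligned}
Q_j&\le I(\pi,U,\mathbf T_j;M_j\mid P)\\
&\le I(\pi;M_j\mid P)+H(U\mid P)+I(\mathbf T_j;\omega\mid\pi,P,U)\\
&\le o(Ln)+L\big(H(T_j\mid\pi,P,U)-H(T_j\mid\omega,U)\big).
\end{aligned}$$
The last line uses subadditivity of entropy and the independence of the runs given $(\omega,U)$.

Substitute both bounds on $Q_j$ into (2)–(4), divide by $Ln$, and take the limit. □

## D A Sequence of Optimal Hints

This appendix proves Theorem 7. For an integer $K\ge2$, put $\theta_k=k/K$. For $k<K$, put $\tau_k=\theta_k/(1-\theta_k)$. We first record a numerical inequality.

**Lemma 9.** *If $0\le w_k\le\beta$ for $1\le k<K$ and $\sum_{k=1}^{K-1}(\tau_k-\tau_{k-1})w_k\le\alpha$, then*
$$\frac1K\sum_{k=1}^{K-1}w_k\le\rho(\alpha,\beta)+\frac\beta K .$$

*Proof.* We may assume $\beta>0$. Let $s=\alpha/(\alpha+\beta)$ and
$$G(\theta)=\max\Big\{0,\ 1-\frac{(1-s)^2}{(1-\theta)^2}\Big\}.$$
The function $G$ is nonincreasing, is at most one, and has $\int_0^1G=s^2$. Since $K(\tau_k-\tau_{k-1})\ge(1-\theta_{k-1})^{-2}$, we have
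$$w_k\le(1-s)^2K(\tau_k-\tau_{k-1})\,w_k+\beta\,G(\theta_{k-1}).$$
Summing and dividing by $K$ gives the bound $(1-s)^2\alpha+\beta(s^2+1/K)=\rho(\alpha,\beta)+\beta/K$. □

*Proof of Theorem 7.* Fix $K$ and $\eta>0$, and let $U_0$ be the empty hint. For $1\le k<K$, choose an extension $U_k$ of $U_{k-1}$ whose score $z-\theta_kd$ is within $\eta$ of the supremum over all such extensions. Finally let $U_K=(U_{K-1},T)$. A superscript $k$ denotes evaluation at $U_k$. All five quantities of Section 5.2 vanish at $U_K$.

We compare $U_k$ with three competitors.

**The previous hint.** For $1\le k\le K$,
$$z^{k-1}-z^k\le\theta_k(d^{k-1}-d^k)+\eta .$$
For $k<K$, this holds because $U_{k-1}$ extends itself. For $k=K$, it follows from $z\le d$. Summing over $k$ gives
$$\ell\le\frac1K\sum_{k=0}^{K-1}d^k+K\eta.\tag{5}$$

**The replayed hint.** For $1\le k<K$, the hint $U_k^+$ extends $U_{k-1}$ and has the same $z$ as $U_k$. So $\theta_kd^k\le\theta_kd(U_k^+)+\eta$. By Lemma 5,
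$$d^k\le\sum_j\min\{\hat\beta_j,u_j^k\}+K\eta.\tag{6}$$

**The copied hint.** For $1\le k<K$, apply Lemma 6 with $U=U_k$ and $U'=U_{k+1}$. The resulting hint also extends $U_{k-1}$, so
$$\theta_k(d_j^k-d_j^{k+1})\le z_j^k-z_j^{k+1}+\eta .$$
Substitute $d_j=z_j+u_j$ and divide by $1-\theta_k\ge1/K$ to get
$$\tau_k(u_j^k-u_j^{k+1})\le z_j^k-z_j^{k+1}+K\eta .$$
Sum by parts, using $\tau_0=0$, $u_j^K=0$, and $z_j^1\le\hat\alpha_j$. This gives
$$\sum_{k=1}^{K-1}(\tau_k-\tau_{k-1})\,u_j^k\le\hat\alpha_j+K^2\eta.\tag{7}$$

**Combining the bounds.** By (7), Lemma 9 applies to $w_k=\min\{\hat\beta_j,u_j^k\}$. With (5) and (6), it gives
$$\ell\le\sum_j\rho(\hat\alpha_j+K^2\eta,\ \hat\beta_j)+\frac{d^0+\sum_j\hat\beta_j}{K}+2K\eta .$$
The value $d^0$ is finite and does not depend on $K$ or $\eta$. Letting $\eta\to0$ and then $K\to\infty$ yields $\ell\le\sum_j\rho(\hat\alpha_j,\hat\beta_j)$.

The function $\rho$ is continuous and homogeneous of degree one, and the ultrafilter was arbitrary. Hence $\liminf_n\frac1n\sum_j\rho(\alpha_j,\beta_j)\ge\ell$. □

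## E Linear Protocols

This appendix proves Theorem 8. We use $C_0$, the groups, $M_j$, $\alpha_j$, and $\beta_j$ as in Section 5, with traffic counted in symbols. We do not assume (1). In this appendix $P$ is any finite-valued random variable, jointly distributed with $\omega$, that determines $P_0:=V_{C_0}$.

**Execution spaces.** Set all additive constants in the strategies to zero. The resulting protocol still maps $x$ to $\pi x$. Fix a value of $P$, and let $W$ be the space of all assignments to the messages $x$ and to the symbols sent by the groups. Running the users and $C_0$ on an assignment $w$ determines, linearly, the outputs $y(w)$ and the transcript $\varphi_j(w)$ of each group.

Let $\Gamma_j$ be the subspace of transcripts consistent with $M_j$. Its dimension is the number of symbols that group $j$ receives, and its codimension is the number that it sends. Define
$$\mathcal E=\{w:\varphi_j(w)\in\Gamma_j\text{ for all }j\},\qquad W_\pi=\{w:y(w)=\pi x\}.$$
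The space $\mathcal E$ contains exactly one execution for each $x$. Hence $\dim\mathcal E=n\ell$ and $\mathcal E\subseteq W_\pi$.

For a random variable $R$ that determines $P_0$, define
$$\Psi_j(\theta\mid R)=\mathbb E\,\max_Y\Big(\mathbb E[\dim(Y\cap\Gamma_j)\mid R]-\theta\dim Y\Big),$$
where $Y$ ranges over subspaces of group $j$'s transcript space. This quantity lies in $[0,\alpha_j]$ and cannot decrease when information is added to $R$. Let
$$\Delta(P)=\sum_j\sum_{k=0}^{K-1}\big(\Psi_j(\theta_k\mid P,\pi)-\Psi_j(\theta_k\mid P)\big).$$
Finally, let $\omega'$ be a conditionally independent copy of $\omega$ given $P$. Let $\kappa$ be the number of cycles of $\pi^{-1}\pi'$.

**Lemma 10.** *Every linear protocol satisfies*
$$(n-\mathbb E\kappa)\,\ell\le\sum_j\Big(\rho(\alpha_j,\beta_j)+\frac{2\beta_j}{K}\Big)+\Delta(P).$$

*Proof.* For each value of $P$ and each $k<K$, let $Y_j^k$ attain the maximum in $\Psi_j(\theta_k\mid P)$. Put
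$$w_j^k=\mathbb E\big[\dim Y_j^k-\dim(Y_j^k\cap\Gamma_j)\big],\qquad S^k=W_\pi\cap\bigcap_j\varphi_j^{-1}(Y_j^k).$$

**Step 1: One group.** The codimension of $\Gamma_j$ gives $w_j^k\le\beta_j$. Let $v_k=\Psi_j(\theta_k\mid P)/(1-\theta_k)$, so that
$$v_k=\mathbb E\dim(Y_j^k\cap\Gamma_j)-\tau_kw_j^k .$$
Using $Y_j^k$ as a competitor at $\theta_{k-1}$ gives $v_{k-1}\ge v_k+(\tau_k-\tau_{k-1})w_j^k$. Since $v_0=\alpha_j$ and $v_{K-1}\ge0$, Lemma 9 applies. Adding the term $k=0$, we get
$$\frac1K\sum_{k=0}^{K-1}w_j^k\le\rho(\alpha_j,\beta_j)+\frac{2\beta_j}{K}.\tag{8}$$

**Step 2: The spaces $S^k$ are small.** Primes refer to $\omega'$. The kernel of the natural map
$$S^k\to\bigoplus_jY_j^k/(Y_j^k\cap\Gamma_j')$$
lies in $W_\pi\cap\mathcal E'$. This intersection has one element for each $x$ with $\pi x=\pi'x$, so its dimension is $\kappa\ell$. Therefore
$$\mathbb E\dim S^k\le\ell\,\mathbb E\kappa+\sum_jw_j^k.\tag{9}$$

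**Step 3: The spaces $S^k$ are large on average.** Condition on $(P,\pi)$ throughout this step. For subspaces $S\subseteq W_\pi$ and $Y$, define
$$F_k(S)=\mathbb E\dim(S\cap\mathcal E)-\theta_k\dim S,\qquad F_{j,k}(Y)=\mathbb E\dim(Y\cap\Gamma_j)-\theta_k\dim Y.$$
Let $\eta_{j,k}=\max_YF_{j,k}(Y)-F_{j,k}(Y_j^k)$. The average of $\sum_{j,k}\eta_{j,k}$ over $(P,\pi)$ is $\Delta(P)$.

Given $S$, let $S^-=S\cap\varphi_j^{-1}(Y_j^k)$ and $Y^+=Y_j^k+\varphi_j(S)$. The map $\varphi_j$ identifies $S/S^-$ with $Y^+/Y_j^k$. It also embeds $(S\cap\mathcal E)/(S^-\cap\mathcal E)$ in $(Y^+\cap\Gamma_j)/(Y_j^k\cap\Gamma_j)$. Hence
$$F_k(S)-F_k(S^-)\le F_{j,k}(Y^+)-F_{j,k}(Y_j^k)\le\eta_{j,k}.$$

Start from a maximizer of $F_k$ and perform this intersection for each $j$ in turn. The result is a subspace $S\subseteq S^k$ with
$$\max F_k-\sum_j\eta_{j,k}\le F_k(S)=F_{k+1}(S)+\frac{\dim S}{K}\le\max F_{k+1}+\frac{\dim S^k}{K}.$$
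We have $\max F_0=n\ell$ and $\max F_K=0$. Summing over $k<K$ and averaging over $(P,\pi)$ gives
$$n\ell\le\frac1K\sum_{k=0}^{K-1}\mathbb E\dim S^k+\Delta(P).$$
Now apply (9) and (8). □

**Cycle counts.** Suppose $\pi$ and $\pi'$ are independent and uniform. For permutations, let $\kappa_0=\kappa$. For matchings, let $\kappa_0=\kappa/2$, which is the number of components in the union of the two matchings.

Expose the cycles or components one edge at a time. This shows that $\kappa_0$ is a sum of independent Bernoulli variables with means $1/i$. The index $i$ runs over $1,\dots,n$ for permutations, and over the odd numbers below $n$ for matchings. In both cases,
$$\mathbb E\kappa\le2+\ln n,\qquad\mathbb E\,n^{\kappa_0}\le\prod_{i=1}^n\frac{n+i-1}{i}\le4^n.\tag{10}$$

*Proof of Theorem 8(a).* Take $|C_0|=t-1$, make every other server its own group, and let $P=P_0$. Perfect privacy makes $\pi$ independent of $(P,M_j)$ for each $j$. So $\Delta(P)=0$, and $\pi$ and $\pi'$ are independent. Apply Lemma 10 and (10), let $K\to\infty$, and use $\rho(\alpha_j,\beta_j)\le B/2$. □

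*Proof of Theorem 8(b).* Suppose the bound fails by a factor $1+\gamma$ for infinitely many $n$. Form a fixed number $g$ of groups as in the proof of Theorem 2. Then $\alpha_j,\beta_j=O(n\ell)$, and $\sum_j\rho(\alpha_j,\beta_j)\le(1-\gamma')n\ell$ for a constant $\gamma'>0$. Weak privacy gives $\Lambda_0:=\max_jI(\pi;P_0,M_j)=o(n\log n)$.

Fix $K$, and define $P_1,P_2,\dots$ as follows. Given $(\omega,P_r)$, independently for each $j$, draw $\pi_{r,j}$ from the conditional law of $\pi$ given $(P_r,M_j)$. Set $P_{r+1}=(P_r,\pi_{r,1},\dots,\pi_{r,g})$. The triples $(P_r,M_j,\pi_{r,j})$ and $(P_r,M_j,\pi)$ have the same law, so
$$\Psi_j(\theta\mid P_r,\pi)=\Psi_j(\theta\mid P_r,\pi_{r,j})\le\Psi_j(\theta\mid P_{r+1}).$$
Telescoping gives $\sum_{r<K^2}\Delta(P_r)\le K\sum_j\alpha_j$. Hence some $r<K^2$ has $\Delta(P_r)\le\sum_j\alpha_j/K$. Take $P=P_r$ for this $r$.

We next check that $P$ reveals little about $\pi$. Let $\iota_r=I(\omega;P_r\mid P_0)$. The chain rule gives $I(\pi;P_r,M_j)\le\Lambda_0+\iota_r$. By the conditional independence of the new samples,
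$$\iota_{r+1}-\iota_r\le\sum_jI(\omega;\pi_{r,j}\mid P_r)=\sum_jI(M_j;\pi\mid P_r)\le g(\Lambda_0+\iota_r).$$
Consequently $I(\pi;\pi')\le I(\pi;P)\le(g+1)^{K^2}\Lambda_0=o(n\log n)$.

For any function $\phi$ of $(\pi,\pi')$, Jensen's inequality gives $\mathbb E\phi\le I(\pi;\pi')+\log\mathbb E_{\mathrm{ind}}2^\phi$, where $\mathbb E_{\mathrm{ind}}$ treats $\pi$ and $\pi'$ as independent. Taking $\phi=\kappa_0\log n$ and using (10) yields
$$\mathbb E\kappa_0\le\frac{I(\pi;\pi')+2n}{\log n}=o(n).$$
Lemma 10 now gives $(1-o(1))\,n\ell\le(1-\gamma'+O(1/K))\,n\ell$, where the constant in $O(1/K)$ does not depend on $K$. This is false when $K$ is a sufficiently large constant and $n\to\infty$. □
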